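# On the Stability of Reweighing under Data Bias: A Proof without Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma, Deshpande & Shah (2023) show that when one subgroup is under-represented, however severely, the expected reweighed loss stays between $\alpha^2/4$ and $4/\alpha$ times the expected loss on the original distribution. Here $\alpha$ is the subgroup imbalance. We prove this theorem, with the same hypotheses and constants, by a single chain of inequalities. The chain rests on one observation: every label and every sensitive group contains a subgroup that loses no samples. We also show that the finite-sample bound accompanying the theorem needs a complexity term, and we prove a corrected version.

## 1 Introduction

Training data often contains too few examples from a disadvantaged group, and a classifier fitted to it can perform poorly on the population where it is deployed. Blum & Stangl [1] model this by retaining the samples of an affected subgroup only with probability $\beta$. A common intervention is the reweighing method of Kamiran & Calders [6], which weights the data so that the label becomes independent of the sensitive attribute.

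Sharma, Deshpande & Shah [10] find experimentally that reweighing is stable under this bias. Their main theorem supports the finding by comparing the reweighed loss with the original loss, up to factors that do not depend on $\beta$. Their proof writes each biased marginal as a rational function of $\beta$ and estimates the resulting expressions one subgroup at a time. We ask: *Can we see that $\beta$ does not matter without computing the biased distribution?*

**Our Contributions:**

- We prove the main theorem of [10] at full strength (Theorem 1). The proof uses no formula for the biased marginals, no normalizing constant, no case analysis, and no outside result.
- We give a counterexample to the finite-sample bound in [10, Theorem 2] as stated (Proposition 1). For finite hypothesis classes, we recover it by changing only the logarithm (Theorem 2).
- We extend the argument to two under-represented subgroups and to non-binary labels and attributes (Proposition 2).

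Section 2 compares our argument with earlier work, and Section 3 fixes notation. Section 4 states the theorems and the ideas behind them. Section 5 covers extensions and tightness. Complete proofs are in Appendix A.

## 2 Related Work

The closest work is Sharma et al. [10], and theirs is the only earlier proof of Theorem 1 that we know. We keep its first step, which expands both losses over the four subgroups and compares coefficients. Our upper estimate is also essentially theirs. The difference lies in the lower estimate, which is the one that has to survive $\beta\to0$. Sharma et al. compute the normalizing constant and the four biased marginals, and then bound four ratios separately. They display one of these computations and leave the other three, and the case of under-represented negatives, to the reader. The omitted cases include the under-represented subgroup itself, which is what forces the factor $\alpha^2$. We replace all these computations with one bound that holds for every marginal.

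Other works aim at exact recovery under further assumptions. Blum & Stangl [1] recover the Bayes optimal classifier for a stylized distribution with equal base rates, and Sharma & Deshpande [9] extend their analysis of fairness constraints. Diana & Tolbert [3] estimate the retention rates from a small unbiased sample. For the weights of Kamiran & Calders, Schrouff et al. [7] give causal conditions under which the resulting predictor is optimal and invariant, and Ionescu et al. [5] study how the cost of reweighing falls on different groups.

Learning with bounded importance weights is a classical topic; see Cortes, Mansour & Mohri [2]. Our finite-sample results adapt two textbook arguments [8, Chapters 2 and 4]: the classifier that memorizes its sample, and the union bound over a finite class.

## 3 Setup

Let $D$ be a distribution of features $X$, a label $Y\in\{0,1\}$ and a sensitive attribute $S\in\{0,1\}$. A *subgroup* is a pair $(y,s)$. Write
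$$
p_{ys}=\Pr\nolimits_D(Y=y,S=s),\qquad m=\min_{y,s}p_{ys},\qquad M=\max_{y,s}p_{ys},\qquad \alpha=\frac mM .
$$
We take $m>0$, as is needed for $4/\alpha$ and the weights below to be defined.

Under-representation bias [1] retains a sample from subgroup $(1,0)$ with probability $\beta_{\rm pos}$, a sample from $(0,0)$ with probability $\beta_{\rm neg}$, and all other samples. As in [10, Theorem 1], one of these two parameters equals $\beta\in(0,1]$ and the other equals $1$. The biased distribution $D_\beta$ is the law of a sample conditioned on being retained.

Let $q_{ys}$, $u_y$ and $v_s$ be the probabilities under $D_\beta$ of subgroup $(y,s)$, label $y$ and group $s$, respectively. For a classifier $f$ with loss $L(f)=L(f(X),Y)$, the reweighed loss [6] is
$$
L'(f)=W_{YS}\,L(f),\qquad\text{where}\quad W_{ys}=\frac{u_yv_s}{q_{ys}} .
$$

## 4 Stability Theorems for Reweighing

We first compare the two expected losses for a fixed classifier.

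**Theorem 1** (Sharma, Deshpande & Shah [10, Theorem 1]). *For every $\beta\in(0,1]$, every classifier $f$ and every non-negative loss $L$,*
$$
\frac{\alpha^2}{4}\,\mathbb E_D[L(f)]\;\le\;\mathbb E_{D_\beta}[L'(f)]\;\le\;\frac4\alpha\,\mathbb E_D[L(f)].
$$

Appendix A.1 contains the proof. To see the idea, arrange the subgroups in a $2\times2$ table. Reweighing gives each cell the product of its row mass and its column mass. The bias removes samples from only one cell, so every row and every column still contains an intact cell, of mass at least $m$. Each reweighed cell therefore has mass between $m^2$ and $1$, whatever $\beta$ is.

Sharma et al. also state a consequence for a classifier $\hat g_\beta$ that minimizes the empirical average of $L'$ on $N$ independent samples from $D_\beta$. Their Theorem 2 asserts that, with probability at least $1-\delta$,
$$
\mathbb E_D[L(\hat g_\beta)]\le\frac{16}{\alpha^3\beta}\sqrt{\frac{\ln(2/\delta)}{2N}}+\frac{16}{\alpha^3}\,\mathbb E_D[L(f^*)], \tag{1}
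$$
where $f^*$ is Bayes optimal for $D$. Their proof takes $L\in[0,1]$ and puts no restriction on the hypothesis class. However, Hoeffding's inequality for a fixed classifier does not apply to a classifier chosen from the sample, and (1) is false in this generality.

**Proposition 1.** *For the 0–1 loss, $\alpha=\beta=1$, $\delta=1/2$ and $N=10^4$, there are a distribution and a hypothesis class containing $f^*$ such that, with probability greater than $0.99$, every empirical minimizer violates (1).*

Accounting for the size of the class repairs the bound and preserves both prefactors.

**Theorem 2.** *Suppose that $L$ takes values in $[0,1]$ and that $\delta\in(0,1)$. Let $\mathcal F$ be a finite class, and let $f^*$ minimize $\mathbb E_D[L(f)]$ over $\mathcal F$. With probability at least $1-\delta$, every empirical minimizer $\hat g_\beta$ of $L'$ over $\mathcal F$ satisfies*
$$
\mathbb E_D[L(\hat g_\beta)]\le\frac{16}{\alpha^3\beta}\sqrt{\frac{\ln(|\mathcal F|/\delta)}{2N}}+\frac{16}{\alpha^3}\,\mathbb E_D[L(f^*)].
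$$

Appendices A.2 and A.3 prove these two statements. Theorem 1 does not depend on either.

## 5 Discussion

### 5.1 Other Patterns of Under-Representation

The experiments in [10] vary $\beta_{\rm pos}$ and $\beta_{\rm neg}$ together, and the proof there mentions non-binary labels and attributes without giving constants. Our argument covers both settings, as shown in Appendix A.4.

**Proposition 2.** *Theorem 1 extends as follows.*

*(a) For arbitrary $\beta_{\rm pos},\beta_{\rm neg}\in(0,1]$, it holds with factors $\gamma\alpha^2/4$ and $4/\alpha$, where $\gamma=\max\{\beta_{\rm pos},\beta_{\rm neg}\}$.*

*(b) For $k\ge2$ labels, $r\ge2$ groups and one under-represented subgroup, it holds with factors $\alpha^2/4$ and $(\min\{k,r\}+1)/\alpha$.*

In particular, for binary labels and any number of groups, the upper factor can be taken to be $3/\alpha$.

### 5.2 Tightness

Take $X=(Y,S)$, the 0–1 loss, and a classifier that errs exactly on subgroup $(y,s)$. The ratio of the reweighed loss to the original loss is then $u_yv_s/p_{ys}$. Now let
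$$
(p_{00},p_{01},p_{10},p_{11})=\frac{(\alpha,1,1,\alpha)}{2+2\alpha}.
$$
At $\beta=1$, the ratio for subgroup $(0,0)$ is $(1+\alpha)/(2\alpha)>1/(2\alpha)$. As $\beta_{\rm pos}\to0$, the ratio for subgroup $(1,0)$ tends to $2\alpha^2(1+\alpha)/(1+2\alpha)^2<2\alpha^2$. So both factors in Theorem 1 are within a factor of $8$ of optimal for every $\alpha$.

The dependence on $\gamma$ in Proposition 2(a) is also necessary. With all $p_{ys}=1/4$ and $\beta_{\rm pos}=\beta_{\rm neg}=\gamma$, the ratio for subgroup $(1,0)$ is $2\gamma/(1+\gamma)$.

## 6 Conclusion

Reweighing withstands the under-representation of one subgroup because it rebuilds the subgroup masses from the marginals, and an intact subgroup keeps each marginal away from zero. This fact gives the main theorem of [10] with its original constants. Like the analysis in [10], ours uses the population weights $W_{ys}$. It does not address weights estimated from the sample, or label bias.

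## References

[1] A. Blum and K. Stangl. Recovering from biased data: Can fairness constraints improve accuracy? *FORC*, 2020. arXiv:1912.01094.

[2] C. Cortes, Y. Mansour and M. Mohri. Learning bounds for importance weighting. *NIPS*, 2010.

[3] E. Diana and A. W. Tolbert. Correcting underrepresentation and intersectional bias for classification. arXiv:2306.11112, 2023.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[5] A. Ionescu, J. G. Hernandez, E. F. Wong, A. K. Saini, J. H. Moore and T. J. Bright. Reweighting is not harmless: Understanding the role of dataset characteristics. arXiv:2611.07258, 2026.

[6] F. Kamiran and T. Calders. Data preprocessing techniques for classification without discrimination. *Knowledge and Information Systems*, 33(1):1–33, 2012.

[7] J. Schrouff, A. Bellot, A. Rannen-Triki, A. Malek, I. Albuquerque, A. Gretton, A. D'Amour and S. Chiappa. Mind the graph when balancing data for fairness or robustness. *NeurIPS*, 2024. arXiv:2406.17433.

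[8] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[9] M. Sharma and A. Deshpande. How far can fairness constraints help recover from biased data? *ICML*, 2024. arXiv:2312.10396.

[10] M. Sharma, A. Deshpande and R. R. Shah. On comparing fair classifiers under data bias. arXiv:2302.05906, 2023.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Retention depends only on $(Y,S)$, so the mean $\ell_{ys}\in[0,\infty]$ of $L(f)$ within subgroup $(y,s)$ is the same under $D$ and $D_\beta$. Since $q_{ys}W_{ys}=u_yv_s$,
$$
\mathbb E_D[L(f)]=\sum_{y,s}p_{ys}\,\ell_{ys},\qquad \mathbb E_{D_\beta}[L'(f)]=\sum_{y,s}u_yv_s\,\ell_{ys}. \tag{2}
$$
Every label and every group contains a subgroup that loses no samples, and discarding other samples cannot decrease that subgroup's probability. Hence $u_y,v_s\ge m$. Using $\alpha M=m\le p_{ys}\le M$ and $M\ge1/4$, we get
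$$
\frac{\alpha^2}{4}\,p_{ys}\;\le\;\alpha^2M^2\;=\;m^2\;\le\;u_yv_s\;\le\;1\;\le\;4M\;\le\;\frac4\alpha\,p_{ys}. \tag{3}
$$
Multiply by $\ell_{ys}$ and sum over $(y,s)$. ∎

### A.2 Proof of Proposition 1

Let $X$ be uniform on $[0,1]$, let $S$ be an independent fair bit, and put $f^*(x)=\mathbf 1[x>1/2]$. Obtain $Y$ by flipping $f^*(X)$ independently with probability $0.01$. Then $f^*$ is Bayes optimal with error $0.01$, and every $p_{ys}$ equals $1/4$. Thus $\alpha=1$, and $L'=L$ at $\beta=1$.

Let the class consist of $f^*$ and the indicators of all finite subsets of $[0,1]$. The sampled features are almost surely distinct, so the indicator of the positively labeled sample points has zero empirical loss. With probability $1-0.99^N>0.99$, the classifier $f^*$ has positive empirical loss. On this event every empirical minimizer is the indicator of a finite set, so its error on $D$ is $\Pr_D(Y=1)=1/2$. But the right side of (1) is
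$$
16\sqrt{\frac{\ln4}{20000}}+0.16<0.3 . \qquad ∎
$$

### A.3 Proof of Theorem 2

We use Hoeffding's inequality [4]: if $\bar Z$ is the average of $N$ independent copies of a random variable $Z\in[a,b]$, then for $t>0$,
$$
\Pr(\mathbb E[Z]-\bar Z\ge t)\le \exp\!\left(-\frac{2Nt^2}{(b-a)^2}\right).
$$

The ratio of any two subgroup probabilities under $D_\beta$ is at most $M/(\beta m)=1/(\alpha\beta)$. Therefore
$$
W_{ys}\le\frac{v_s}{q_{ys}}=\frac{q_{0s}+q_{1s}}{q_{ys}}\le\frac{2}{\alpha\beta}=:B,
$$
and $Z_f=L'(f)-L'(f^*)$ lies in $[-B,B]$ for each $f\in\mathcal F$.

Set $t=2B\sqrt{\ln(|\mathcal F|/\delta)/(2N)}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $\mathbb E_{D_\beta}[Z_f]\le\bar Z_f+t$ for all $f\in\mathcal F$. An empirical minimizer has $\bar Z_{\hat g_\beta}\le0$. Applying Theorem 1 to $\hat g_\beta$ and then to $f^*$ gives
$$
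\mathbb E_D[L(\hat g_\beta)]\le\frac4{\alpha^2}\,\mathbb E_{D_\beta}[L'(\hat g_\beta)]\le\frac4{\alpha^2}\Big(t+\mathbb E_{D_\beta}[L'(f^*)]\Big)\le\frac{4t}{\alpha^2}+\frac{16}{\alpha^3}\,\mathbb E_D[L(f^*)].
$$
Substituting the value of $t$ gives the stated bound. ∎

### A.4 Proof of Proposition 2

Identity (2) holds in both settings, so it suffices to compare $u_yv_s$ with $p_{ys}$.

(a) Every label contains an intact subgroup, and every group contains a subgroup retained with probability at least $\gamma$. Hence $u_y\ge m$ and $v_s\ge\gamma m$. So (3) holds with its first three terms multiplied by $\gamma$.

(b) Every label contains at least $r-1\ge r/2$ intact subgroups, and every group contains at least $k-1\ge k/2$. Since $krM\ge1$,
$$
u_yv_s\ge\frac{kr}{4}\,m^2=\frac{\alpha^2}{4}\,(krM)\,M\ge\frac{\alpha^2}{4}\,p_{ys}.
$$
For the upper bound, let $d\le M$ be the probability that a sample is discarded. The retained mass of group $s$ is $(1-d)v_s\le kM$, so $v_s\le kM+d\le(k+1)M$. Exchanging labels and groups gives $u_y\le(r+1)M$. Therefore
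$$
u_yv_s\le\min\{u_y,v_s\}\le(\min\{k,r\}+1)\,M\le\frac{\min\{k,r\}+1}{\alpha}\,p_{ys}. \qquad ∎
$$
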